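# IDENTIFYING THE PARAMETER OF A MARKOVIAN DECISION PROCESS UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

**– Dependence on the Number of Parameter Values –**

## 1. Introduction

Consider an ergodic Markovian decision process with $N$ states whose transition law is one of $M$ known candidates, any two of which differ at every state and action. Kurano [1] proved that acting as if the maximum likelihood estimate were true is average optimal. Mandl [2] treated compact parameter sets. Later work [3, 4, 5] concerns the failures that occur when candidates agree under some actions. We keep Kurano's hypotheses and ask how far his bounds can be improved.

His proof rests on Lemma 3 of [1]. For a fixed sequence of actions, it bounds the error probability after $n$ steps by $(N-1)\lambda^n$, where $\lambda<1$ measures the overlap of the candidates. The argument given there yields $M-1$ in place of $N-1$, and the lemma is then applied to a feedback policy. Neither point harms his theorem, since $(M-1)\lambda^n$ is valid for every policy. This union bound is still the one used for separated latent decision processes [6], and we know of no better bound for arbitrary policies.

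Can the factor depend on the number of states alone, as printed? We prove the following.

1. For maximum likelihood it can when the actions are fixed, but not under feedback. With two states the worst-case factor is $\sqrt M$, up to powers of $\log M$. The lower bound holds under Kurano's own policy. If the bound must hold for all policies, it extends to every estimator that sees only the likelihood function.
2. An explicit recursive estimator, which uses more than the likelihood function, has error at most $4(3e)^N\lambda^n$ under every policy. Exponential growth in $N$ is unavoidable.
3. Suppose that $\nu$ independent draws from any one state–action pair identify the parameter, and that returns and relative values are bounded. In the worst case over models of any size, the total loss divided by $\nu$ has order $\log M$ for Kurano's policy and order $\log\log M$ for the best policy.

For independent observations, Le Cam [7] and Birgé [8] replaced the number of hypotheses by a local count. Result 2 does this when the nearby hypotheses change with the action and the action depends on the past. Passing to a least favourable belief before each update is an idea from [9, 10]. Our two-state examples let the data select a rival hypothesis, as in Birnbaum's example [11] and in [12]. Robins and Ritov [13] found a different failure of likelihood methods in randomized designs.

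## 2. Definitions and Notations

The sets $S$, $A$, $\Theta$ of states, actions and parameter values are finite, with $|S|=N\ge2$ and $|\Theta|=M\ge2$. The state and action at time $t$ are $X_t$ and $\Delta_t$, the history is $h_t=(X_0,\Delta_0,\dots,X_t)$, and the transition law is $q(s'|s,a,\theta)$. Policies may be randomized and may depend on the history. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants.

Throughout we assume the conditions of [1], with returns normalized.

**(A)** The returns satisfy $0\le r(s,a)\le1$.

**(B)** For each $\theta$, every non-randomized stationary policy gives a chain with a single recurrent class, which is aperiodic.

**(C)** If $\theta\ne\theta'$, then $q(s'|s,a,\theta)\ne q(s'|s,a,\theta')$ for all $s,a,s'$.

Put
$$G_{s,a}(\theta,\theta')=\sum_{s'}\sqrt{q(s'|s,a,\theta)\,q(s'|s,a,\theta')},\qquad \lambda=\max_{s,a,\ \theta\ne\theta'}G_{s,a}(\theta,\theta'),\qquad \gamma=1-\lambda .$$
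This is the $\lambda$ of Kurano's proof with exponent $\alpha=1/2$, which is the best choice. By (C), $\lambda<1$. We ignore the trivial case $\lambda=0$.

Let $\nu$ be the least integer such that, for each $(s,a)$, some rule recovers every $\theta$ with probability at least $3/4$ from $\nu$ independent draws from $q(\cdot|s,a,\theta)$.

An *estimator* $\phi$ assigns a possibly random value $\phi_n\in\Theta$ to each history $h_n$. Its error is
$$e_n(\phi)=\sup P(\phi_n\ne\theta\mid\theta,R),$$
where the supremum is over $\theta$, policies $R$ and initial states. The likelihood function is $L_n(\theta)=\prod_{t<n}q(X_{t+1}|X_t,\Delta_t,\theta)$, and $\hat\theta_n$ is its maximizer, with ties broken by a fixed rule.

We call $\phi$ a *likelihood estimator* if the law of $\phi_n$ depends on $h_n$ only through $L_n$ up to a positive factor. Examples are $\hat\theta$, Bayes rules, posterior samples and the biased estimator of [4].

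**Lemma 1** (see [1, Lemma 1]). *For each $\theta$ there are numbers $g(\theta)$ and $v_\theta(s)$ such that*
$$d_\theta(s,a)=g(\theta)+v_\theta(s)-r(s,a)-\sum_{s'}q(s'|s,a,\theta)v_\theta(s')$$
*has minimum $0$ over $a$ for every $s$. The optimal average return is $g(\theta)$.*

Let $f_*(s,\theta)$ be a minimizing action, and let $V=\max_\theta(\max v_\theta-\min v_\theta)$. The *loss* of a policy is
$$\mathcal L(R)=\sup_{\theta,X_0,T}\Big\{Tg(\theta)-E\sum_{t<T}r(X_t,\Delta_t)\Big\}.$$
A policy with finite loss is optimal in the sense of [1]. By telescoping, the quantity in braces equals
$$E\sum_{t<T}d_\theta(X_t,\Delta_t)+Ev_\theta(X_T)-v_\theta(X_0).\tag{1}$$

For a non-randomized estimator $\phi$, let $\pi(\phi)$ take an initial action $a_0$ and afterwards $\Delta_t=f_*(X_t,\phi_t)$. Kurano's policy is $\pi(\hat\theta)$. Since $d_\theta\le1+V$, (1) gives
$$\mathcal L(\pi(\phi))\le(1+V)\Big(2+\sum_{n\ge1}e_n(\phi)\Big).\tag{2}$$

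A model is *of bandit type* if $r(s,a)=r(s)\in\{0,1\}$ and the probability $\mu_a(\theta)$ that the next state has return $1$ does not depend on the present state. Then $v_\theta=r$, $V\le1$ and $d_\theta(s,a)=\max_{a'}\mu_{a'}(\theta)-\mu_a(\theta)$. We start such models in a state of return $0$, so that (1) is at least its first term.

Our two-state models are of this type, with $S=\{0,1\}$ and $r(s)=s$. They satisfy (B) and (C) whenever each $\mu_a$ is one-to-one and less than $1$.

## 3. Construction of Estimators and Theorems

Both estimators below carry a probability vector $u_t$ on $\Theta$, starting from the uniform vector $u_0$.

**The estimator $\tilde\theta$.** Let $t_1=\lfloor N\lambda/\gamma\rfloor$. Put $\eta_t=N/(N+t)$ for $t<t_1$, and $\eta_t=\gamma$ for $t\ge t_1$. In all cases $\eta_t\ge\gamma$. On the support of $u_t$ form the matrix
$$F=G_{X_t,\Delta_t}-(1-\eta_t)\,\mathrm{diag}(1/u_t).$$
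It is symmetric with non-negative off-diagonal entries. By the Perron–Frobenius theorem, each irreducible diagonal block has a positive unit eigenvector for its largest eigenvalue. Join these into one vector $y$, extended by zero outside the support, and set
$$u_{t+1}(\theta)\ \propto\ y(\theta)\sqrt{q(X_{t+1}|X_t,\Delta_t,\theta)} .$$
(If this vanishes identically, a null event, keep $u_t$.) Let $\tilde\theta_n$ maximize $u_n$. Using $u_t$ in place of $y$ would give maximum likelihood.

**The estimator $\bar\theta$.** Let $\eta=1/(100\nu)$. Given $u_t$ and $(X_t,\Delta_t)=(s,a)$, choose strictly positive probability vectors $u^{s'}$, $s'\in S$, such that
$$\sum_{s'}q(s'|s,a,\theta)\log\frac1{u^{s'}(\theta)}\le(1-\eta)\log\frac1{u_t(\theta)}+\frac\eta{32}\qquad\text{for all }\theta.\tag{3}$$
Lemma 4 shows that this is possible. Set $u_{t+1}=u^{X_{t+1}}$. At each positive multiple of $350\nu$, cast one vote for a maximizer of $u_t$. Let $\bar\theta_n$ be a value with the most votes so far.

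**Theorem 1.** *Let $\kappa_N=4(3e)^N$. For every model, every $a_0$ and every $n\ge1$:*

*(i) $e_n(\tilde\theta)\le\kappa_N\lambda^n$ and $\mathcal L(\pi(\tilde\theta))\le C(1+V)N/\gamma$.*

*(ii) $e_n(\hat\theta)\le\kappa_N\sqrt{M-1}\,\lambda^n$ and $\mathcal L(\pi(\hat\theta))\le C(1+V)\,\nu\log M$. Under a fixed sequence of actions, $P(\hat\theta_n\ne\theta)\le N9^N\lambda^n$.*

*(iii) $e_n(\bar\theta)\le2^{-\lfloor n/(350\nu)\rfloor}\log(2M)$ and $\mathcal L(\pi(\bar\theta))\le C(1+V)\,\nu\log\log(2M)$.*

The next three theorems show that these bounds cannot be much improved. In the first two, the number of actions and $\lambda$ depend on $M$.

**Theorem 2.** *For every $M\ge13$ there is a two-state model with positive transition probabilities, $V=1$ and $\nu\le8/\gamma$, and an initial action, such that*
$$\mathcal L(\pi(\hat\theta))\ge c\,\frac{\log M}{\gamma}.$$
*Moreover, for some $\theta$ and $n$,*
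$$P\big(\hat\theta_n\ne\theta\mid\theta,\pi(\hat\theta)\big)\ge c\,\frac{\sqrt M}{(\log M)^2}\,\lambda^n .$$

On the same model, $\pi(\tilde\theta)$ loses only $O(1/\gamma)$.

**Theorem 3.** *For every $M\ge13$ there are a two-state model and times $n_1,n_2$, with $\lambda^{n_1}\le2M^{-1/4}$, such that every likelihood estimator $\phi$ satisfies*
$$e_{n_1}(\phi)\ge\frac12-\frac1M,\qquad e_{n_2}(\phi)\ge c\,\frac{\sqrt M}{\log M}\,\lambda^{n_2}.$$

At time $n_1$ the error of $\tilde\theta$ is $O(M^{-1/4})$. Theorem 3 concerns bounds that hold for all policies, and its unfavourable policy depends on $\theta$. This is essential, because for one policy known in advance the likelihood function is sufficient. The model also has some zero transition probabilities.

**Theorem 4.** *(i) For every even $N\ge32$ there are a model with one action and a time $n$ such that every estimator has $e_n\ge\frac14e^{N/40}\lambda^n$.*

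*(ii) Let $k$ be a positive multiple of $8$, and let $m$ be a positive integer with $mk\le2^{2^{k/2}}$. There is a model with $M=2^{2^k}$, $V=1$ and $\nu\le5m$ in which every policy $R$ satisfies*
$$\mathcal L(R)\ge\frac{mk}{16}\ge\frac{\nu\log\log M}{80}.$$
*Under every policy, every estimator errs at time $mk/8$ with probability at least $1/2$ for some $\theta$.*

Taking $m=1$ and combining with Theorems 1 and 2 gives the following.

**Corollary.** *Consider all models with $V\le1$ and at most $M$ parameter values, with any numbers of states and actions. As $M\to\infty$, the supremum of $\max_{a_0}\mathcal L(\pi(\hat\theta))/\nu$ is of order $\log M$, and the supremum of $\inf_R\mathcal L(R)/\nu$ is of order $\log\log M$.*

## 4. Proof of Theorems

We begin with four lemmas. Put $B(\eta)=(9\eta/\gamma)^{N/2}$.

**Lemma 2.** *Fix $s,a,\theta$ and $\eta\ge\gamma$. At most $B(\eta)$ values $\theta'$ satisfy $G_{s,a}(\theta,\theta')\ge1-\eta$. In particular $M\le B(1)$.*

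*Proof.* The vectors $\sqrt{q(\cdot|s,a,\theta')}\in\mathbb R^N$ have squared distances $2(1-G_{s,a})$. Those in question are at least $\sqrt{2\gamma}$ apart and lie in a ball of radius $\sqrt{2\eta}$. Comparing volumes bounds their number by $(1+2\sqrt{\eta/\gamma})^N\le B(\eta)$. ∎

**Lemma 3.** *For the weights defining $\tilde\theta$, under any policy and any true value $\theta$,*
$$E\Big[\frac1{u_{t+1}(\theta)}\ \Big|\ h_t,\Delta_t\Big]\le\frac{1-\eta_t}{u_t(\theta)}+\eta_tB(\eta_t).$$
*For $t\ge t_1$, the factor $B(\eta_t)$ may be replaced by $1$.*

*Proof.* By induction, $u_t(\theta)>0$ almost surely. Write $u,\eta,G$ for $u_t,\eta_t,G_{X_t,\Delta_t}$, and $q_\theta$ for $q(\cdot|X_t,\Delta_t,\theta)$. Let $\beta$ be the largest eigenvalue of $F$, so that $Fy\le\beta y$ coordinatewise. The conditional expectation is
$$\sum_{s':\,q_\theta(s')>0}q_\theta(s')\,\frac{\sum_{\theta'}y(\theta')\sqrt{q_{\theta'}(s')}}{y(\theta)\sqrt{q_\theta(s')}}=\frac{(Gy)(\theta)}{y(\theta)}\le\frac{1-\eta}{u(\theta)}+\beta .$$

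Let $x\ge0$ be a unit eigenvector for $\beta$. Cauchy–Schwarz gives $\sum_i x_i^2/u(i)\ge(\sum_i x_i)^2$. Hence
$$\beta\le\sum_{i,j}x_ix_j\big(G(i,j)-1+\eta\big)\le\eta\sum_{G(i,j)>1-\eta}\frac{x_i^2+x_j^2}2\le\eta\max_i\#\{j:G(i,j)>1-\eta\}.$$
The last count is at most $B(\eta)$ by Lemma 2, and it equals $1$ when $\eta=\gamma$. ∎

**Lemma 4.** *For every $(s,a)$ and every strictly positive $u_t$, the system (3) has a solution.*

*Proof.* Let $\vartheta$ have an arbitrary law $p$ on $\Theta$. Given $\vartheta$, let $Y_1,\dots,Y_{50\nu}$ be independent draws from $q(\cdot|s,a,\vartheta)$. Apply the rule defining $\nu$ to $50$ disjoint groups, and let $\vartheta'$ be the most frequent answer. By Chernoff's bound, for each value of $\vartheta$ this answer is wrong with probability at most $(3/4)^{25}<\varepsilon:=2^{-10}$.

Put $Q(\theta|\theta')=(1-\varepsilon)1\{\theta=\theta'\}+\varepsilon p(\theta)$. With $H$ denoting entropy in bits,
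$$H(\vartheta|\vartheta')\le E\log\frac1{Q(\vartheta|\vartheta')}\le\log\frac1{1-\varepsilon}+\varepsilon\log\frac1\varepsilon+\varepsilon H(p)<\frac1{64}+\frac{H(p)}2 .$$
Mutual information is subadditive over conditionally independent observations, so
$$50\nu\,I(\vartheta;Y_1)\ge I(\vartheta;\vartheta')>\frac{H(p)}2-\frac1{64}.$$
Therefore
$$H(\vartheta|Y_1)<(1-\eta)H(p)+\frac\eta{32}\le(1-\eta)\sum_\theta p(\theta)\log\frac1{u_t(\theta)}+\frac\eta{32}.$$

The infimum over $(u^{s'})$ of the $p$-average of the left sides of (3) is $H(\vartheta|Y_1)$. Thus every average of the inequalities (3) can be satisfied strictly.

Now use the theorem of the alternative [14]: finitely many real convex functions on a convex set are either all negative at some point, or have a convex combination that is everywhere non-negative. Apply it to the differences of the two sides of (3). We have just excluded the second case. ∎

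**Lemma 5.** *Any finite model can be changed, by an arbitrarily small amount in each transition probability, into one satisfying (B) and (C). Bandit type is preserved.*

*Proof.* Choose strictly positive probability vectors $\omega_\theta$ on $S$, any two of which differ in every coordinate. Replace $q(\cdot|s,a,\theta)$ by $(1-\xi)q(\cdot|s,a,\theta)+\xi\omega_\theta$. All entries become positive, which gives (B), and (C) holds for all small $\xi>0$. The new $\mu_a(\theta)$ still does not depend on $s$. ∎

This change alters the probability of an event involving $n$ transitions by at most $n\xi$.

**Proof of Theorem 1.** (i) Let $z_t=E[1/u_t(\theta)]$. We claim that
$$z_t\le2B\big(N/(N+t)\big)\qquad(0\le t\le t_1).$$
For $t=0$ this follows from $M\le B(1)$. If it holds at $t<t_1$, Lemma 3 gives $z_{t+1}\le(1-\eta_t/2)\,2B(\eta_t)$. By Bernoulli's inequality,
$$1-\frac{\eta_t}2\le\Big(1-\frac1{N+t+1}\Big)^{N/2}=\frac{B\big(N/(N+t+1)\big)}{B(\eta_t)},$$
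which proves the claim.

Since $N+t_1>(N-1)/\gamma$, we get $z_{t_1}\le2\cdot3^N\big(N/(N-1)\big)^{N/2}\le4\cdot3^N$. From time $t_1$ on, Lemma 3 gives $z_{t+1}-1\le\lambda(z_t-1)$. Also $\lambda^{-t_1}\le e^{t_1\gamma/\lambda}\le e^N$. Hence
$$E\sum_{\theta'\ne\theta}\frac{u_n(\theta')}{u_n(\theta)}=z_n-1\le\kappa_N\lambda^n\qquad(n\ge t_1).\tag{4}$$
An error forces the sum to be at least $1$, which gives the bound on $e_n$. For $n<t_1$ we have $\kappa_N\lambda^n\ge1$, and there is nothing to prove. The loss bound follows from (2).

(ii) Fix a policy and an initial state, and let $P_\theta$ be the law of $h_n$. Put $\rho(\theta')=\sum_h\sqrt{P_\theta(h)P_{\theta'}(h)}$. As in [1],
$$P_\theta(\hat\theta_n\ne\theta)\le\sum_{\theta'\ne\theta}P_\theta\big(L_n(\theta')\ge L_n(\theta)\big)\le\sum_{\theta'\ne\theta}\rho(\theta').$$
For $n\ge t_1$, apply Cauchy–Schwarz, and then (4) under each parameter value:
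$$\Big(\sum_{\theta'\ne\theta}\rho(\theta')\Big)^2\le\Big(\sum_{\theta'\ne\theta}E_\theta\frac{u_n(\theta')}{u_n(\theta)}\Big)\Big(\sum_{\theta'\ne\theta}E_{\theta'}\frac{u_n(\theta)}{u_n(\theta')}\Big)\le(M-1)(\kappa_N\lambda^n)^2 .$$
The case $n<t_1$ is again trivial.

Summing over one transition at a time also gives $\rho(\theta')\le\lambda^n$. By the definition of $\nu$, the laws of $\nu$ draws under two different values are at total variation distance at least $1/2$. So $\lambda^\nu\le\sqrt3/2$, and $e_n(\hat\theta)\le M(\sqrt3/2)^{n/\nu}$. Now (2) bounds the loss.

For fixed actions $a_0,a_1,\dots$, the inequality of arithmetic and geometric means gives
$$\rho(\theta')\le\prod_{t<n}\max_sG_{s,a_t}(\theta,\theta')\le\frac1n\sum_{t<n}\sum_sG_{s,a_t}(\theta,\theta')^n .$$
We may assume $9^N\lambda^n<1$. It suffices to show that $\sum_{\theta'\ne\theta}G(\theta,\theta')^n\le9^N\lambda^n$ for each $G=G_{s,a}$.

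If $\lambda\le1/2$, this follows from $M\le18^{N/2}$. Otherwise put $n_0=N/\gamma$. Then $\lambda^{-n_0}\le4^N$, so $n>n_0$. By Lemma 2,
$$\sum_{\theta'\ne\theta}G^{n_0}\le\sum_{\theta'\ne\theta}e^{-n_0(1-G)}\le\int_0^\infty n_0e^{-n_0\eta}B(\eta)\,d\eta=\Big(\frac9N\Big)^{N/2}\Gamma\Big(\frac N2+1\Big)\le\Big(\frac92\Big)^{N/2}.$$
Multiplying by $\lambda^{n-n_0}\le4^N\lambda^n$ gives the required bound.

(iii) Let $Z_k=\log\big(1/u_{350\nu k}(\theta)\big)$, and let $\mathcal F_k$ denote the history at time $350\nu k$. Since $(1-\eta)^{350\nu}\le e^{-3.5}<1/32$, iterating (3) gives
$$E[Z_{k+1}\mid\mathcal F_k]\le(1+Z_k)/32 .$$
Let $U_k$ count the indices $1\le j\le k$ with $Z_j\ge1$. Every wrong vote is counted in $U_k$.

For $z\ge0$ we have $(1+z)16^{1\{z\ge1\}}\le1+32z$. Hence
$$E\big[(1+Z_{k+1})16^{U_{k+1}}\mid\mathcal F_k\big]\le2(1+Z_k)16^{U_k},$$
and so $E\,16^{U_k}\le2^k(1+\log M)$. A wrong estimate after $k$ votes requires $U_k\ge k/2$. By Markov's inequality this has probability at most $2^{-k}\log(2M)$.

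Thus $\sum_ne_n(\bar\theta)\le350\nu\,(\log\log(2M)+3)$, and (2) applies. ∎

**Proof of Theorem 2.** In this model the policy tests rivals one at a time until one of them gains a large lead by chance. It then uses the action that distinguishes this rival least from the truth.

Let $m=\lfloor(M-1)/2\rfloor\ge6$, $\Theta=\{0,\dots,M-1\}$ and $A=\{0,\dots,2m\}$. For small $\zeta>0$ put $\mu_a(\theta)=\theta\zeta$, with the following exceptions, where $1\le j\le m$:
$$\mu_0(0)=\tfrac9{10};\qquad \mu_j(0)=\tfrac1m,\quad\mu_j(j)=\tfrac12,\quad\mu_j(m+j)=\tfrac35;$$
$$\mu_{m+j}(0)=\tfrac23,\quad\mu_{m+j}(m+j)=\tfrac23+\zeta .$$
For each $\theta\le2m$, the unique optimal action is $\theta$.

All limits below are as $\zeta\to0$ with $M$ fixed. Under action $m+j$, the pair $0,m+j$ has $1-G\sim9\zeta^2/16$. In every other case $1-G$ is at least of order $\zeta$. So $\gamma\sim9\zeta^2/16$. Theorem 1(i), applied to a constant action, gives $\nu\le\lceil7/\gamma\rceil\le8/\gamma$, because $4\kappa_2<e^7$.

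Let the true value be $0$, and let $a_0=1$. Suppose that actions $1,\dots,j$ have been used, with $j<m$, and that each led to state $0$. The values $1,\dots,j$ and $m+1,\dots,m+j$ then have likelihood at most $1/2$. The value $0$ has likelihood $(1-1/m)^j$, and every other value $i$ has likelihood $(1-i\zeta)^j$. So $\hat\theta_j=j+1$. The policy therefore tries $1,2,\dots,m$ in order until state $1$ appears.

For $j\le m$, let $E_j$ be the event that $X_1=\dots=X_{j-1}=0$ and $X_j=X_{j+1}=1$. On $E_j$,
$$L_j(m+j)\to\tfrac35,\qquad L_j(j)\to\tfrac12,\qquad L_j(0)\le\tfrac1m,$$
and all other likelihoods tend to $0$. Hence $\Delta_j=m+j$. One step later, $L_{j+1}(m+j)\to2/5$, the likelihood $L_{j+1}(0)$ is a constant in $(0,2/(3m)]$, and all other likelihoods tend to $0$. The events $E_j$ are disjoint, with total probability $\frac23\big(1-(1-1/m)^m\big)>\frac25$.

Condition on $E_j$. From time $j+1$ on, $\sum_{i\ne0,m+j}L_t(i)/L_t(0)$ is a non-negative martingale with initial value $o(1)$. With probability $1-o(1)$ it never reaches $1$. In that case the estimate stays at $m+j$ as long as $\ln\big(L_t(m+j)/L_t(0)\big)$ is positive.

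This logarithm starts above $\ell:=\ln(m/2)>1$. While action $m+j$ is used, it is a random walk whose steps have size $O(\zeta)$, mean $-4\gamma(1+o(1))$ and variance $8\gamma(1+o(1))$. Fix $\tau>0$ and put $n=\lfloor\tau/\gamma\rfloor$, so that $\lambda^n\to e^{-\tau}$. With $W$ a standard Brownian motion, Donsker's theorem gives
$$\liminf P(\hat\theta_t\ne0\text{ for }1\le t\le n)\ge\tfrac25\,p(\tau),\tag{5}$$
where
$$p(\tau)=P\big(\ell-4s+\sqrt8\,W_s>0\text{ for all }s\le\tau\big).$$

First take $\tau=\ell/8$. The maximal inequality gives $p(\tau)\ge1-e^{-\ell/8}>1/9$. On the event in (5), each of the first $n$ actions has $d_0\ge\frac9{10}-\frac23$. By (1), the loss is at least $c\ell/\gamma$.

Next take $\tau=\ell^2$. The reflection principle and Girsanov's formula give
$$p(\tau)=\int_0^\infty e^{(\ell-x)/2-\tau}\,\frac{e^{-(x-\ell)^2/(16\tau)}}{\sqrt{16\pi\tau}}\,\big(1-e^{-\ell x/(4\tau)}\big)\,dx .$$
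The range $1\le x\le2$ contributes at least $c\,e^{\ell/2}\ell^{-2}e^{-\tau}$. Since $e^{\ell/2}=\sqrt{m/2}$, both assertions hold for small $\zeta$. ∎

**Proof of Theorem 3.** We arrange that exactly two values survive, and that the likelihood function does not reveal which of them chose the other.

Let $\ell=\ln(2M/3)$ and $\delta=\ell/J$, where $J$ is a large integer. For each $\theta\in\Theta$, label the other values $1,\dots,M-1$. Introduce the following actions, for all labels $j$ and $i\ne j$. In each row, a label $l$ whose $\mu$ is not specified has $\mu(l)=l\delta$.

| action | $\mu(\theta)$ | $\mu(j)$ | $\mu(i)$ |
|---|---|---|---|
| search$(\theta,j)$ | $1/(M+1-j)$ | $x_j$ | |
| delete$(\theta,j,i)$ | $1-\delta$ | $1-2\delta$ | $0$ |
| compare$(\theta,j)$ | $1/(1+e^{-\delta})$ | $1/(1+e^{\delta})$ | |

Here
$$x_j=\frac23\Big(\frac{1-\delta}{1-2\delta}\Big)^{2M-j}(1-j\delta)^{1-j},$$
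which tends to $2/3$ as $J\to\infty$. For large $J$, (B) and (C) hold. The pairs $\theta,j$ in the last row have $G=1/\cosh(\delta/2)$, and all other pairs have $1-G$ at least of order $\delta$. Thus $\lambda=1/\cosh(\delta/2)$.

The policy $R_\theta$ uses search$(\theta,1)$, search$(\theta,2),\dots$ until state $1$ appears, say at step $j$. Up to time $2M$ it then uses the actions delete$(\theta,j,i)$, each at least once. Afterwards it always uses compare$(\theta,j)$. If all $M-1$ searches fail, it acts arbitrarily.

Let $\theta$ be true. Let $E_j$ be the event that the search ends at step $j$ and every deletion leads to state $1$. On $E_j$,
$$L_{2M}(\theta)=P(E_j)=(1-\delta)^{2M-j}/M .$$
By the choice of $x_j$, we have $L_{2M}(j)=e^\ell L_{2M}(\theta)$. All other likelihoods are zero.

Fix $\tau>0$ and put $n=\lfloor8\tau/\delta^2\rfloor$, so that $\lambda^n\to e^{-\tau}$. Given $E_j$, the variable $\Lambda=\ln\big(L_n(j)/L_n(\theta)\big)$ is $J\delta$ plus $n-2M$ independent steps $\pm\delta$, each of mean $-\delta\tanh(\delta/2)$. Its law does not depend on $\theta$ or $j$. It lies on the lattice $\delta(J+n+2\mathbb Z)$, which is symmetric about $0$. Its mean tends to $\ell-4\tau$ and its variance to $8\tau$.

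Let $\phi$ be a likelihood estimator. Let $\psi(\theta,\theta',x)$ be the probability that $\phi_n=\theta$ when $L_n$ is supported on $\{\theta,\theta'\}$ and $\ln\big(L_n(\theta')/L_n(\theta)\big)=x$. The triples $(\theta,\theta',x)$ and $(\theta',\theta,-x)$ describe the same likelihood function. So
$$\psi(\theta,\theta',x)+\psi(\theta',\theta,-x)\le1 .$$
Average the error under $(\theta,R_\theta)$ over $\theta$, and pair these terms:
$$\begin{aligned}
e_n(\phi)&\ge\frac{(1-\delta)^{2M}}{M^2}\sum_{\theta\ne\theta'}\sum_xP(\Lambda=x)\big(1-\psi(\theta,\theta',x)\big)\\
&\ge(1-\delta)^{2M}\,\frac{M-1}{2M}\sum_x\min\{P(\Lambda=x),P(\Lambda=-x)\}.
\end{aligned}$$
The last expression does not involve $\phi$. By the local limit theorem for the binomial law, it tends to
$$\frac{M-1}M\;\bar\Phi\Big(\frac{|4\tau-\ell|}{\sqrt{8\tau}}\Big),$$
where $\bar\Phi$ is the standard normal tail.

For $\tau=\ell/4$ this limit is $\frac12-\frac1{2M}$, while $e^{-\tau}<2M^{-1/4}$. For $\tau=\ell^2$ the argument of $\bar\Phi$ is $z=(4\ell-1)/\sqrt8$, and $z^2/2=\tau-\ell/2+1/16$. The normal tail bound then makes the limit at least $c\,e^{\ell/2}\ell^{-1}e^{-\tau}$. A sufficiently large $J$ gives both assertions. ∎

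**Proof of Theorem 4.** (i) This is a standard packing argument. Let $\Theta$ be a maximal subset of $\{0,1\}^{N/2}$ with pairwise Hamming distances greater than $N/8$. Balls of radius $N/8$ around its points cover the cube, so Hoeffding's inequality gives $M\ge e^{N/16}$.

Let $S=\{1,\dots,N/2\}\times\{0,1\}$. From every state, let the next state be uniform on $\{(i,\theta_i):1\le i\le N/2\}$. Then $\lambda<3/4$. For any estimator, the success probability averaged over $\theta$ is at most
$$\frac1M\sum_h\max_\theta P_\theta(h)\le\frac{2^n}M .$$
At $n=\lfloor\log M\rfloor-1$ we obtain $e_n\ge1/2$, while $\lambda^n\le\frac{16}9e^{-N/40}$. Since $\frac9{32}>\frac14$, the assertion survives the perturbation of Lemma 5.

(ii) Let $\Theta$ consist of all functions $\{0,1\}^k\to\{0,1\}$, and let $A=\Theta$. A state consists of a direction $i$ modulo $k$, a message, and a bit, which is its return. From a state with direction $i$, under action $a$, the next state is formed as follows.

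- The new bit is $1$ exactly when $a=\theta$.
- With probability $1-1/m$, the message is blank and the direction stays $i$.
- Otherwise a fair coin selects $b\in\{0,1\}$. The message names the face $\{x:x_i=b\}$ and gives the restriction of $\theta$ to it. The direction becomes $i+1$.

This model is of bandit type. Two opposite faces determine $\theta$. Among $5m$ independent draws from one state–action pair, both faces appear with probability at least $1-2e^{-5/2}>4/5$.

Along a trajectory, however, successive faces have different directions. Let $n=mk/8$, fix any policy, and draw $\theta$ uniformly. Condition on the policy's randomization, the times of the non-blank messages, and the coins. All of these are independent of $\theta$.

By Markov's inequality, with probability at least $3/4$ there are at most $k/2$ non-blank messages in the first $n$ steps. In that case their faces miss at least $2^{k/2}$ vertices of the cube. Condition further on the values of $\theta$ on these faces. Then $\theta$ is uniform on a set of at least $2^{2^{k/2}}\ge8n$ functions.

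Up to time $n$, all these functions produce the same history until an action equals $\theta$. So at most $n+1\le2n$ of them can be named by $\Delta_0,\dots,\Delta_{n-1}$ and a final estimate $\phi_n$. Hence all $n+1$ guesses are wrong with probability at least $\frac34\cdot\frac34=\frac9{16}$.

Finally apply Lemma 5 with small $\xi$. Then (B) and (C) hold, $\nu\le5m$, and every action $a\ne\theta$ has $d_\theta=1-\xi$. For some $\theta$, all the guesses are wrong with probability at least $\frac9{16}-n\xi\ge\frac12$. By (1),
$$\mathcal L(R)\ge(1-\xi)\Big(\frac9{16}-n\xi\Big)n\ge\frac n2=\frac{mk}{16}.\qquad∎$$
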